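\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\dom}{\trianglerighteq}
\newcommand{\E}{\mathbb{E}}

\title{Strategyproof and Envy-Free Assignment with Uncertain Priorities:\\
Ranked Proportionality within $O(\log^* n)$ under Free Disposal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Items are to be assigned to $n$ unit-demand agents whose priority is a probability distribution over rankings. Shen, Wang, Zhu, Fain and Munagala introduced this problem, together with stochastic envy-freeness (SEF) and ranked proportionality (PROP), and asked whether SEF can coexist with strategyproofness. Ignoring both priorities and preferences achieves this trivially, so the real question is how much of her entitlement each agent can keep. We show that she cannot keep all of it: with three or more agents, every strategyproof SEF mechanism loses a factor of at least $6/5$ in PROP on some instance. Our main result is that the loss need hardly grow with $n$. If items and agents may be left unassigned, then every uncertain priority admits an exactly strategyproof, exactly SEF mechanism under which an agent who ranks among the first $s$ with probability $p$ receives one of her $O(s\log^* n)$ favorite items with probability at least $p$, provided that there are that many items. The factor becomes an absolute constant when each agent's rank distribution is unimodal. With at least $2n$ items, both mechanisms assign every agent. Neither is Pareto efficient, which strategyproofness and SEF rule out in general.
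\end{abstract}

\section{Introduction}

Suppose that an admissions office does not trust its ranking of the applicants and replaces it with a distribution over rankings. It would like to make three promises. An applicant who is likely to rank high is likely to get a seat that she ranks high. No applicant will prefer the lottery of another whose priority is stochastically no better than her own. And nobody can gain by misreporting her preferences.

When the ranking is certain, serial dictatorship keeps all three promises. Shen et al.~\cite{shen} formalized the first two for uncertain rankings, as \emph{ranked proportionality} (PROP) and \emph{stochastic envy-freeness} (SEF). Their Unit-Time Eating algorithm (UTE) satisfies both but can be manipulated. Random Serial Dictatorship (RSD), which samples one ranking and lets the agents choose in that order, is strategyproof and satisfies PROP. However, it can give one applicant a seat with probability $1/2$, while another with the same rank distribution lists that seat first and never gets it. (This happens on the instance in Theorem~1 of~\cite{shen}.) Shen et al.\ left open whether SEF is compatible with strategyproofness.

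Read literally, the question is answered by equal division, which is strategyproof and SEF but makes no use of the priority. We therefore ask: \emph{how well can a strategyproof SEF mechanism honor an uncertain priority?}

\subsection{Contributions}

We measure the loss by a factor $\alpha\ge1$. Suppose that an agent ranks among the first $s$ with probability $p$. Under \emph{$\alpha$-PROP} she gets one of her $s$ favorite items with probability at least $p/\alpha$. She also gets one of her $\lceil\alpha s\rceil$ favorites, if there are that many items, with the full probability $p$.

In Section~\ref{sec:imposs} we show that, for every $n\ge3$, some priority forces $\alpha\ge 6/5$. The three promises thus cannot all be kept exactly. The proof uses no efficiency axiom.

In Section~\ref{sec:alg} we show that the first promise can be kept approximately and the other two exactly. These results assume \emph{free disposal}: items may be left unassigned, and so may agents when there are fewer than $2n$ items. A simple baseline has $\alpha=O(\log n)$. Our \emph{Interval Menus} mechanism has constant $\alpha$ when every rank distribution is unimodal. This covers priority classes with uniform tie-breaking and, by a theorem of Stanley~\cite{stanley}, uniformly random linear extensions of a partial order. Our main result is the \emph{Witness Menus} mechanism, which has
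\[
\alpha=O(\log^* n)\qquad\text{for every distribution over rankings.}
\]
Here $\log^* n$ is the number of times that $\log_2$ must be applied to $n$ to reach a value of at most $1$. No independence among the agents' ranks is assumed, and preferences are arbitrary strict orders. As a consequence, the ordinal guarantee of any picking sequence can be met strategyproofly within the same factor, in expectation and with free disposal. Table~\ref{tab} compares the mechanisms.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|c|l|}
\hline
Mechanism & Strategyproof & SEF & $\alpha$ & Assumptions\\
\hline\hline
RSD & \checkmark & & $1$ & \\
UTE~\cite{shen} & & \checkmark & $1$ & \\
Equal division of $m$ items & \checkmark & \checkmark & $m$ & \\
Fixed menus (Section~\ref{sec:menus}) & \checkmark & \checkmark & $O(\log n)$ & free disposal\\
Interval Menus (new) & \checkmark & \checkmark & $O(1)$ & free disposal, unimodal ranks\\
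Witness Menus (new) & \checkmark & \checkmark & $O(\log^* n)$ & free disposal\\
\hline
\end{tabular}
\caption{\label{tab}Incentives, envy, and the loss in ranked proportionality.}
\end{table}

Our constants are large and unoptimized, so the improvement over the baseline is asymptotic. We do not determine whether a constant is attainable for all priorities.

\subsection{Related Work}

\paragraph{Uncertain priorities.} The model, SEF and PROP are due to Shen et al.~\cite{shen}. For rankings of agents with uncertain merit, Singh, Kempe and Joachims~\cite{singh} earlier required that the chance of a top-$s$ position be at least a fixed fraction of the chance of deserving one. Kawase et al.~\cite{kawase} study the probability of ex-post envy when there are no priorities. We know of no earlier approximation of PROP by strategyproof SEF mechanisms for general priorities.

\paragraph{Strategyproofness and envy.} Under the uniform priority, SEF is the envy-freeness of Bogomolnaia and Moulin~\cite{bm}. Together with strategyproofness it excludes ex-post Pareto efficiency, as Nesterov~\cite{nesterov} showed. It even excludes giving everyone her first choice whenever first choices are distinct~\cite{shende,be}. Shende and Purohit~\cite{shende} and Basteck and Ehlers~\cite{be} construct strategyproof, envy-free mechanisms that improve on equal division; these are the closest positive results to ours. When items may be unacceptable, the two axioms force ex-post waste~\cite{be}; see also~\cite{be2}. Connor et al.~\cite{connor} show that RSD with the uniform priority is envy-free within a factor $\sqrt2$. The problem that we study does not arise under the uniform priority, where equal division already satisfies PROP.

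\paragraph{Techniques.} Discarding resources to obtain truthfulness appears in~\cite{cgg,abebe}. Using sampled agents to set the terms for the others is the idea behind random sampling auctions~\cite{ghw} and impartial selection~\cite{alon}. Our menus rest on the greedy algorithm for polymatroids~\cite{edmonds} and the submodularity of maximum flows~\cite{megiddo}. As in Cole and Vishkin's symmetry breaking~\cite{cv}, the iterated logarithm comes from repeatedly replacing a quantity by its logarithm.

\section{Preliminaries}

There are $n\ge2$ agents and a set $\I$ of $m\ge n$ items. Agent $i$ has a strict order $\succ_i$ on $\I$ and prefers any item to none. The set of her $r$ favorite items is $\Top_i(r)$, and these sets are her \emph{top sets}.

A \emph{random priority} $\Sigma$ is a distribution over bijections $\sigma$ from the agents to the ranks $[n]$, where rank $1$ is best. It is known to the mechanism. For integers $r\ge1$ put
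\[
S_{ir}=\Pr[\sigma(i)=r],\qquad F_i(r)=\Pr[\sigma(i)\le r],\qquad\text{so that}\qquad \sum_i F_i(r)\le r .
\]
Agent $i$ \emph{dominates} $j$, written $i\dom j$, if $F_i(r)\ge F_j(r)$ for all $r$. This relation is reflexive and transitive. The priority is \emph{unimodal} if every sequence $S_{i1},\dots,S_{in}$ is first nondecreasing and then nonincreasing.

A \emph{random assignment} is a nonnegative $n\times m$ matrix $P$ with row and column sums at most $1$. By the Birkhoff--von Neumann theorem, some lottery over partial matchings induces it. It is \emph{complete} if all row sums equal $1$. We write $P_i(U)=\sum_{a\in U}P_{ia}$. A \emph{mechanism} for $\Sigma$ maps each profile of reported orders to a random assignment. Logarithms are to base $2$.

\section{Desiderata}

\begin{definition}[Strategyproofness]
A mechanism is \emph{strategyproof} if, for every agent $i$, all reports of the others, and every true top set $U$ of $i$, reporting truthfully maximizes $P_i(U)$.
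\end{definition}

Equivalently, truthful reporting maximizes expected utility for every utility function consistent with the agent's preferences.

\begin{definition}[SEF~\cite{shen}]
$P$ is \emph{stochastically envy-free} if $P_i(U)\ge P_j(U)$ whenever $i\dom j$ and $U$ is a top set of $i$.
\end{definition}

\begin{definition}[$\alpha$-PROP]
For $\alpha\ge 1$, $P$ satisfies \emph{$\alpha$-PROP} if for every agent $i$, every $s\in[n]$ and every $r$ with $s\le r\le m$,
\[
P_i(\Top_i(r))\ \ge\ F_i(s)\cdot\min\Big\{1,\frac{r}{\alpha s}\Big\}.
\]
\end{definition}

The case $\alpha=1$ is PROP as defined in~\cite{shen}. The choices $r=s$ and $r=\lceil\alpha s\rceil$ give the two guarantees described in the introduction. A mechanism satisfies SEF or $\alpha$-PROP if its output does at every profile.

\section{An Impossibility Result}\label{sec:imposs}

The proof changes the reports of two equal agents one at a time, a device familiar from~\cite{bm,nesterov}.

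\begin{theorem}\label{thm:lower}
For all $m\ge n\ge3$ there is a random priority, supported on two rankings, for which no strategyproof SEF mechanism satisfies $\alpha$-PROP with $\alpha<6/5$. This holds even with free disposal.
\end{theorem}

\begin{proof}
Let the agents be ordered $1,3,2,4,\dots,n$ or $2,3,1,4,\dots,n$ with equal probability. Agents $1$ and $2$ dominate each other, and $F_1(1)=\frac12$, $F_1(3)=1$, $F_3(2)=1$. Agents $1,2,3$ will always rank the items $a,b,c$ above all others, and only their orders on these three items will vary. Let $\theta=1/\alpha$ and $Q=P_1+P_2$.

First let agents $1,2$ report $a\succ c\succ b$ and agent $3$ report $a\succ b\succ c$. By $\alpha$-PROP,
\[
Q(a)\ge\theta,\qquad Q(\{a,b,c\})\ge2\theta,\qquad P_3(\{a,b\})\ge\theta .
\]
Hence $Q(b)\le2-2\theta$ and $Q(\{a,c\})\ge4\theta-2$.

Now change the report of agent $1$, and then that of agent $2$, to $c\succ a\succ b$. The set $\{a,c\}$ remains a top set of both. By strategyproofness, the agent who changes keeps her probability of $\{a,c\}$. By SEF, the two agents have equal probabilities of $\{a,c\}$ at each of the three profiles. Thus $Q(\{a,c\})\ge4\theta-2$ still holds, which gives $Q(a)\ge4\theta-3$ and $P_3(a)\le4-4\theta$.

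Finally change the report of agent $3$ to $a\succ c\succ b$. Strategyproofness leaves $P_3(a)$ unchanged. Since $Q(c)\ge\theta$, we have $P_3(c)\le1-\theta$. Therefore $\theta\le P_3(\{a,c\})\le5-5\theta$, and so $\theta\le5/6$.
\end{proof}

\section{Algorithms}\label{sec:alg}

We first set up a framework shared by the two mechanisms. We then treat unimodal priorities, and finally the general case.

\subsection{Menus and Tickets}\label{sec:menus}

A \emph{menu} is a nondecreasing submodular function $g:2^{\I}\to\mathbb{R}_{\ge0}$ with $g(\emptyset)=0$. Given the report of agent $i$, write
\[
\Delta_i g(a)=g(U\cup\{a\})-g(U),\qquad\text{where } U=\{b:b\succ_i a\}.
\]

\begin{lemma}\label{lem:menu}
Suppose that at every profile each agent $i$ has a menu $g_i\le1$ that does not depend on her own report, that $g_i\ge g_j$ whenever $i\dom j$, and that $\sum_i\Delta_ig_i(a)\le1$ for all $a$. Then $P_{ia}=\Delta_ig_i(a)$ defines a strategyproof SEF mechanism.
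\end{lemma}

\begin{proof}
The row and column sums are at most $1$. By telescoping, $P_i(U)=g_i(U)$ for each reported top set $U$ of $i$. By submodularity, $P_i(U)\le g_i(U)$ for every set $U$, whatever $i$ reports. This gives strategyproofness. If $i\dom j$ and $U$ is a top set of $i$, then $P_j(U)\le g_j(U)\le g_i(U)=P_i(U)$.
\end{proof}

\paragraph{A baseline.} Let $u_i=\max_rF_i(r)/r$ and $H_n=\sum_{r\le n}1/r$. Since $u_i\le\sum_rS_{ir}/r$, we have $\sum_iu_i\le H_n$. The fixed menus $g_i(U)=\min\{1,u_i|U|/H_n\}$ therefore satisfy Lemma~\ref{lem:menu} and give $H_n$-PROP.

Fixed menus cannot do much better. Take a deterministic priority and $m\ge2n$. The agent of rank $r$ needs $g_r(U)\ge1/\alpha$ for every set $U$ of size $r$, so fewer than $r$ items have $g_r(\{a\})<1/(\alpha r)$. By averaging, some item has $\sum_rg_r(\{a\})\ge H_n/(2\alpha)$. Everyone may rank this item first, so $\alpha\ge H_n/2$. Better menus must react to the reports of the other agents.

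\paragraph{Tickets.} Let $L=\lceil\log n\rceil$. A \emph{scale} is an element of $\{0,\dots,L\}$, a \emph{height} is an element of $[n]$, and a \emph{ticket} is a pair $(h,\ell)$ of a height and a scale. Agent $i$ \emph{holds} $(h,\ell)$ if
\[
F_i(2^\ell)/2^\ell\ \ge\ h/n .
\]
Informally, a ticket of scale $\ell$ entitles its holder to a small share of most items in any set of $2^\ell$ items. A \emph{layer} is a pair $(i,h)$ of an agent and a height, and $X_i(h)$ is the set of scales $\ell$ such that $i$ holds $(h,\ell)$. The definition and the inequality $\sum_iF_i(2^\ell)\le2^\ell$ give three facts.
\begin{itemize}
\item[(T1)] If $i\dom j$, then $i$ holds every ticket that $j$ holds.
\item[(T2)] For each scale $\ell$, at most $n$ layers $(i,h)$ have $\ell\in X_i(h)$.
\item[(T3)] The ticket $(h,\ell)$ has at most $n/h$ holders.
\end{itemize}
It suffices to design one menu for each layer.

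\begin{lemma}\label{lem:layers}
Let $M\ge1$. Suppose that at every profile each layer $(i,h)$ has a menu $\rho_{ih}$ such that
\begin{itemize}
\item[(a)] $\rho_{ih}$ does not depend on the report of $i$;
\item[(b)] $\rho_{ih}\ge\rho_{jh}$ whenever $i\dom j$;
\item[(c)] $\rho_{ih}(U)\ge\min\{4M2^\ell,|U|/2\}$ whenever $\ell\in X_i(h)$ and $|U|\ge2^{\ell-1}$;
\item[(d)] $\sum_{i,h}\Delta_i\rho_{ih}(a)\le Mn$ for every item $a$.
\end{itemize}
Then the menus
\begin{equation}\label{eq:menu}
g_i(U)=\min\Big\{1,\ \frac{|U|}{2n}+\frac1{2Mn}\sum_{h=1}^n\rho_{ih}(U)\Big\}
\end{equation}
define a strategyproof, SEF and $16M$-PROP mechanism. Its output is complete if $m\ge2n$.
\end{lemma}

\begin{proof}
Truncating a menu at $1$ gives a menu and does not increase its marginal values. By (d), each column sum is therefore at most $\frac12+\frac12$. With (a) and (b), Lemma~\ref{lem:menu} applies. If $m\ge2n$, then $g_i(\I)=1$.

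Let $s\in[n]$ and $s\le r\le m$. Put $\ell=\lceil\log s\rceil$ and $c=F_i(2^\ell)/2^\ell$, so that $s\le2^\ell<2s$. If $c<1/n$, then $F_i(s)r/(16Ms)\le r/(2n)$, and the term $|U|/(2n)$ suffices. Otherwise $i$ holds $\lfloor nc\rfloor\ge nc/2$ tickets of scale $\ell$. For $|U|=r$, condition (c) then gives
\[
\frac1{2Mn}\sum_h\rho_{ih}(U)\ \ge\ \frac{c}{4M}\min\Big\{4M2^\ell,\frac r2\Big\}\ \ge\ F_i(s)\min\Big\{1,\frac r{16Ms}\Big\}.\qedhere
\]
\end{proof}

\subsection{Interval Menus}

Suppose that the priority is unimodal. For $v>0$, the set $\{r:S_{ir}\ge v\}$ is an interval. Hence $F_i(r)-vr$, starting from $0$ at $r=0$, is strictly decreasing, then nondecreasing, then strictly decreasing, where some phases may be empty. It follows that $\{r\ge1:F_i(r)\ge vr\}$ is an interval, and so is every $X_i(h)$. When $X_i(h)$ is nonempty, let $e_{ih}$ be its largest element.

Algorithm~\ref{alg:interval} closes an item to a ticket when many layers of smaller scale want it. To keep the menus nested, a holder of the ticket disregards those fellow holders whom she dominates.

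\begin{algorithm}[htbp]
Each layer $(j,h')$ with $X_j(h')\ne\emptyset$ \emph{marks} the first $\min\{m,105\cdot2^{e_{jh'}}\}$ items reported by $j$\;
\For{each layer $(i,h)$ and each $\ell\in X_i(h)$}{
Call agent $j$ \emph{hidden} if $i\dom j$ and $j$ holds $(h,\ell)$\;
Let $A_i(h,\ell)$ consist of the items marked by fewer than $n$ of the layers $(j,h')$ for which $j$ is not hidden and $e_{jh'}\le\ell-10$\;
}
Set $\rho_{ih}(U)=\min\big\{104\cdot2^{e_{ih}},\ |U\cap\bigcup_{\ell\in X_i(h)}A_i(h,\ell)|\big\}$, or $\rho_{ih}=0$ if $X_i(h)=\emptyset$\;
Output the assignment given by the menus~\eqref{eq:menu} with $M=26$\;
\caption{Interval Menus}\label{alg:interval}
\end{algorithm}

\paragraph{Analysis.} The main step is to show that the hidden agents cannot overload an item.

\begin{theorem}\label{thm:unimodal}
For every unimodal priority, and with free disposal, Interval Menus is strategyproof, SEF and $416$-PROP. It runs in polynomial time given $(S_{ir})$, and its output is complete if $m\ge2n$.
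\end{theorem}

\begin{proof}
We verify the conditions of Lemma~\ref{lem:layers}. Agent $i$ is hidden from herself, which gives (a). If $i\dom j$ and $j$ holds a ticket, then $i$ holds it too, and every agent hidden from $j$ is hidden from $i$. This gives (b). By (T2), the layers with $e_{jh'}\le\ell-10$ place at most $105n2^{\ell-9}$ marks. So $|\I\setminus A_i(h,\ell)|\le2^\ell/4$, which gives (c).

For (d), fix an item $a$. Each $\Delta_i\rho_{ih}(a)$ is $0$ or $1$. Call the layer a \emph{taker} if it is $1$, and let $W$ be the number of takers. A taker $x=(i,h)$ has a scale $\ell_x\in X_i(h)$ with $a\in A_i(h,\ell_x)$. It also marks $a$, because the position of $a$ in the report of $i$ is at most $104\cdot2^{e_{ih}}+2^{e_{ih}}/4$.

At least $W^2/2$ ordered pairs of takers $x=(i,h)$, $y=(j,h')$ have $\ell_y\le\ell_x$. Each such pair falls into one of four cases, in which ``hidden'' refers to agent $i$ and the ticket $(h,\ell_x)$.
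\begin{enumerate}
\item $e_{jh'}>\ell_x-10$. Then the interval $X_j(h')$ meets $\{\ell_x-9,\dots,\ell_x\}$. By (T2), each $x$ has at most $10n$ such $y$.
\item $e_{jh'}\le\ell_x-10$ and $j$ is not hidden. Since $a\in A_i(h,\ell_x)$, each $x$ has fewer than $n$ such $y$.
\item $j$ is hidden and $h'\le h$. Then $j$ holds $(h,\ell_x)$. By (T3), each $x$ has at most $(n/h)h=n$ such $y$.
\item $j$ is hidden and $h<h'$. Then $i$ holds $(h',\ell_y)$ by (T1). By (T3), each $y$ has at most $n$ such $x$.
\end{enumerate}
Thus $W^2/2\le13nW$, that is, $W\le26n$. The running time is evident.
\end{proof}

\subsection{Witness Menus}

For a general priority, $X_i(h)$ can have many gaps. An agent can then obtain her uncontested favorites with a ticket of large scale, and save a ticket of small scale for a contested item far down her list. Many agents may spend saved tickets on the same item.

We limit saving by \emph{draining} each ticket: it gives its holder a little extra of every item open to it until it runs out. The total drain on an item must be bounded. Spread evenly over the $L+1$ scales, it locates the point at which a ticket runs out only to within about $\log L$ scales. We therefore sample \emph{witnesses}, whose reports concentrate the drain on each item near the scales at which it is demanded. Each witness that demands the item replaces the remaining uncertainty by roughly its logarithm. A ticket is cancelled for all its holders if one of them has been a witness at a lower height. This preserves both strategyproofness and the nesting of the menus.

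\paragraph{Parameters.} Set
\[
T=\log^*n,\qquad \gamma=T+40,\qquad K=3(T+2\gamma+3)=9T+249,\qquad B=64K,\qquad D=KB+2 .
\]
Then $2^\gamma\ge512D$: this holds for $T=1$, and raising $T$ by one less than doubles $D$. For scales $s,\ell$, let $N(s,\ell)=\lfloor D2^{(\ell+s-\gamma)/2}\rfloor$ if $s\le\ell-\gamma$, and $N(s,\ell)=0$ otherwise. Summing a geometric series gives
\begin{equation}\label{eq:N}
\sum_sN(s,\ell)\ \le\ 4D2^{\ell-\gamma}\ \le\ 2^\ell/128 .
\end{equation}

\paragraph{Witnesses and flags.} Let $w=(w_1,\dots,w_n)$ be a sequence of independent, uniformly random agents. For each item $a$ we define sets of scales $Z_1(a)\subseteq Z_2(a)\subseteq\cdots$, whose elements are called \emph{flags}. Start with $Z_1(a)=\{L\}$. Given the sets $Z_h$, define the distance to a flag and the \emph{drain rate} by
\[
d_h(a,s)=\min_{z\in Z_h(a)}|s-z|,\qquad\qquad \beta_h(a,s)=(1+d_h(a,s))^{-2}.
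\]
Agent $j$ \emph{reaches $a$ at $(h,s)$} if
\[
\sum_{b\,\succeq_j\,a}\beta_h(b,s)\le D2^s .
\]
If $w_h$ reaches $a$ at $(h,s)$ for some $s\in X_{w_h}(h)$, we add the least such $s$ to $Z_h(a)$ to form $Z_{h+1}(a)$. Otherwise $Z_{h+1}(a)=Z_h(a)$. Drain rates never decrease with $h$, so an agent who reaches $a$ at $(h,s)$ also reaches it at $(h',s)$ for all $h'\le h$.

\paragraph{Open items.} Agent $j$ \emph{contests $a$ at $(h,s,\ell)$} if she reaches $a$ at $(h,s)$ and
\begin{equation}\label{eq:contest}
\ell-s\ \ge\ \gamma+4\log(1+d_h(a,s)).
\end{equation}
An item can be closed by a lower witness or by many higher layers.
\begin{itemize}
\item Item $a$ is \emph{sealed} at $(h,\ell)$ if, for some $h'<h$ and $s\in X_{w_{h'}}(h')$, the witness $w_{h'}$ contests $a$ at $(h',s,\ell)$.
\item Agent $i$ \emph{cedes} $a$ at $(h,\ell)$ if there are at least $n$ layers $(j,h')$ such that $h'>h$, $i$ does not dominate $j$, and $j$ contests $a$ at $(h,s,\ell)$ for some $s\in X_j(h')$.
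\end{itemize}
Note that the second condition uses the drain rates of height $h$ even for the higher layers. Let $A_i(h,\ell)$ be the set of items that are neither sealed nor ceded by $i$ at $(h,\ell)$.

\paragraph{Valid tickets.} The ticket $(h,\ell)$ is \emph{valid} if none of $w_1,\dots,w_{h-1}$ holds it and
\[
Y_\ell:=\sum_{h'=1}^n\ \sum_{s\in X_{w_{h'}}(h')}N(s,\ell)\ \le\ 2^\ell/8 .
\]
Validity does not depend on any report. Let $V_i(h)$ be the set of $\ell\in X_i(h)$ for which $(h,\ell)$ is valid.

\paragraph{Menus.} Fix a layer $(i,h)$. For $J\subseteq V_i(h)$ put
\[
\phi_a(J)=\mathbf 1\Big[a\in\bigcup_{\ell\in J}A_i(h,\ell)\Big]+\frac1K\sum_{\ell\in J:\ a\in A_i(h,\ell)}\beta_h(a,\ell),
\]
and define
\begin{equation}\label{eq:rho}
\rho^w_{ih}(U)=\min_{J\subseteq V_i(h)}f(J,U),\qquad\text{where}\qquad f(J,U)=B\sum_{\ell\in V_i(h)\setminus J}2^\ell+\sum_{a\in U}\phi_a(J).
\end{equation}
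This is the minimum-cut formula for a flow from tickets to items. The ticket of scale $\ell$ has budget $B2^\ell$. The tickets open to $a$ share one unit of capacity into $a$, and each has a further capacity $\beta_h(a,\ell)/K$ of its own.

\begin{algorithm}[htbp]
\For{each witness sequence $w$}{
\For{$h=1,\dots,n$}{
Determine the drain rates $\beta_h$, the sets $A_i(h,\ell)$ and $V_i(h)$, and the menus $\rho^w_{ih}$\;
Form the flags $Z_{h+1}$ from the report of $w_h$\;
}
}
Set $\rho_{ih}=4\,\E_w[\rho^w_{ih}]$\;
Output the assignment given by the menus~\eqref{eq:menu} with $M=16K$\;
\caption{Witness Menus}\label{alg:witness}
\end{algorithm}

\paragraph{Analysis.} We now prove the main theorem.

\begin{theorem}\label{thm:main}
For every random priority, and with free disposal, Witness Menus is strategyproof, SEF and $\alpha$-PROP for $\alpha=256K=O(\log^*n)$. Its output is complete if $m\ge2n$.

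Moreover, for $\delta\in(0,1)$, the expectation over $w$ may be replaced by the average over a list of $\mathrm{poly}(n,m,\log\frac1\delta)$ sequences drawn in advance. With probability at least $1-\delta$, the list yields a mechanism with all these properties at all profiles. Given $(S_{ir})$, that mechanism runs in polynomial time.
\end{theorem}

The first lemma shows that tickets are often valid, and that a valid ticket loses few items.

\begin{lemma}\label{lem:valid}
Every ticket is valid with probability at least $0.3$. If $(h,\ell)$ is valid, then $|\I\setminus A_i(h,\ell)|\le2^\ell/4$ for all $i$.
\end{lemma}

\begin{proof}
By (T3), no witness below height $h$ holds $(h,\ell)$ with probability at least $(1-1/h)^{h-1}\ge1/e$. By (T2) and~\eqref{eq:N}, $\E[Y_\ell]\le2^\ell/128$, so $\Pr[Y_\ell>2^\ell/8]\le1/16$. The first claim follows from $1/e-1/16>0.3$.

If $j$ contests $a$ at $(h',s,\ell)$, then~\eqref{eq:contest} gives $s\le\ell-\gamma$ and $\beta_{h'}(a,s)\ge2^{-(\ell-s-\gamma)/2}$. The drain rates of the items that $j$ reaches at $(h',s)$ sum to at most $D2^s$. Hence $j$ contests at most $N(s,\ell)$ items at $(h',s,\ell)$. It follows that at most $Y_\ell\le2^\ell/8$ items are sealed. By (T2), at most $n\sum_sN(s,\ell)$ pairs of a layer and an item count towards ceding. By~\eqref{eq:N}, at most $2^\ell/128$ items are ceded.
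\end{proof}

The iterated logarithm enters through the following elementary fact.

\begin{lemma}\label{lem:tower}
Let $e_0,\dots,e_t\ge0$ satisfy $e_0\le L$ and $e_k\le\gamma+4\log(1+e_k+e_{k-1})$ for $1\le k\le t$. If $t\ge T$, then $e_t\le2\gamma$.
\end{lemma}

\begin{proof}
Suppose that $e_k>2\gamma$ for some $k\ge1$. Then $e_k/2<4\log(1+e_k+e_{k-1})$. Since $e_k>80$,
\[
e_{k-1}\ >\ 2^{e_k/8}-1-e_k\ \ge\ 16\cdot2^{e_k/16}\ \ge\ e_k .
\]
So $e_{k-1}>2\gamma$ as well, and $e_{k-1}/16>2^{e_k/16}$. If $e_t>2\gamma$, then $e_0/16$ exceeds a tower of $t\ge\log^*n$ twos, and this tower is at least $n$. That contradicts $e_0\le L$.
\end{proof}

An item may collect many flags, but few of them lie at scales where it is unsealed.

\begin{lemma}\label{lem:drain}
For all $w$, $h$ and $a$, the sum of $\beta_h(a,\ell)$ over the scales $\ell$ such that $a$ is not sealed at $(h,\ell)$ is at most $K$.
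\end{lemma}

\begin{proof}
We may assume that such scales exist; let $p$ be the largest. List the flags in $Z_h(a)\setminus\{L\}$ that are at most $p$ as $z_0,z_1,\dots$, in order of first insertion, and put $e_k=p-z_k$. Let $k\ge1$, and let $z_k$ be first inserted by $w_{h'}$, where $h'<h$. This witness reaches $a$ at $(h',z_k)$, and $a$ is not sealed at $(h,p)$, so~\eqref{eq:contest} fails at $(h',z_k,p)$. Since $z_{k-1}\in Z_{h'}(a)$,
\[
e_k<\gamma+4\log(1+d_{h'}(a,z_k))\le\gamma+4\log(1+e_k+e_{k-1}).
\]
By Lemma~\ref{lem:tower}, every $z_k$ with $k\ge T$ lies in $[p-2\gamma,p]$. The list therefore has at most $T+2\gamma+1$ entries.

A nearest flag to a scale $\ell\le p$ is on this list, or is $L$, or is the least flag above $p$. Each of these at most $T+2\gamma+3$ flags accounts for at most $\sum_{d\in\mathbb Z}(1+|d|)^{-2}<3$ of the sum.
\end{proof}

Fix a profile and an item $a$. Call the layer $(i,h)$ a \emph{candidate} if there is a scale $\ell\in X_i(h)$ such that $a\in A_i(h,\ell)$ and $i$ reaches $a$ at $(h,\ell)$. Call it a \emph{taker} if such a scale exists in $V_i(h)$.

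\begin{lemma}\label{lem:rho}
For every $w$, the functions $\rho^w_{ih}$ are menus and satisfy conditions (a) and (b) of Lemma~\ref{lem:layers}. Furthermore $\Delta_i\rho^w_{ih}(a)\le2$, and $\Delta_i\rho^w_{ih}(a)=0$ unless $(i,h)$ is a taker.
\end{lemma}

\begin{proof}
Clearly $\rho^w_{ih}$ is nondecreasing, and $J=V_i(h)$ shows that it vanishes on $\emptyset$. Each $\phi_b$ is nondecreasing and submodular in $J$. Comparing terms item by item gives
\[
f(J\cap J',U\cup U')+f(J\cup J',U\cap U')\le f(J,U)+f(J',U').
\]
Taking $J$ and $J'$ optimal for $U$ and $U'$ shows that $\rho^w_{ih}$ is submodular.

If $V_i(h)=\emptyset$, then $\rho^w_{ih}=0$ at every profile. Otherwise $i$ holds a valid ticket of height $h$, so she is not among $w_1,\dots,w_{h-1}$. The drain rates and sealed items at height $h$ depend only on the reports of these witnesses. What $i$ cedes depends in addition only on the reports of agents whom she does not dominate, and she dominates herself. This proves (a).

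Let $i\dom j$. Then $V_i(h)\supseteq V_j(h)$ by (T1), and $A_i(h,\ell)\supseteq A_j(h,\ell)$ by transitivity of $\dom$. Hence the value of $f(J,U)$ for $i$ is at least the value of $f(J\cap V_j(h),U)$ for $j$. This proves (b).

Finally, let $U=\{b:b\succ_ia\}$ and let $J$ attain the minimum in~\eqref{eq:rho}. Then $\Delta_i\rho^w_{ih}(a)\le\phi_a(J)\le2$ by Lemma~\ref{lem:drain}. If this marginal value is positive, some $\ell\in J$ has $a\in A_i(h,\ell)$. From $f(J,U)\le f(J\setminus\{\ell\},U)$ we obtain
\[
\sum_{b\in U\cap A_i(h,\ell)}\beta_h(b,\ell)\le KB2^\ell .
\]
Drain rates are at most $1$, so Lemma~\ref{lem:valid} gives $\sum_{b\succeq_ia}\beta_h(b,\ell)\le KB2^\ell+2^\ell/4+1\le D2^\ell$. Thus $i$ reaches $a$ at $(h,\ell)$, and $(i,h)$ is a taker.
\end{proof}

The last lemma is the core of the argument.

\begin{lemma}\label{lem:load}
For every profile and every item $a$, the expected number of takers is at most $Kn$.
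\end{lemma}

\begin{proof}
Call a height $h$ a \emph{hit} if $(w_h,h)$ is a candidate. Call it \emph{early} if there are at most $T$ hits below it. The set of candidates at height $h$, and whether $h$ is early, are determined by $w_1,\dots,w_{h-1}$. Given these witnesses, the probability of a hit at $h$ is the number of candidates at $h$ divided by $n$. At most $T+1$ early heights are hits. So the expected number of candidates at early heights is at most $(T+1)n$.

We bound the remaining takers for each fixed $w$. If there are any, there are at least $T+1$ hits. Let $h_0<\dots<h_T$ be the first ones, so that the remaining takers have heights above $h_T$. Let $\ell_k$ be a scale that makes $(w_{h_k},h_k)$ a candidate. Let $s_k\le\ell_k$ be the flag that this witness places on $a$.

The witness $w_{h_k}$ does not cede $a$ at $(h_k,\ell_k)$, so fewer than $n$ layers count towards her ceding it. Discard these layers for $k=0,\dots,T$. At most $(T+1)n$ layers are discarded.

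Consider a taker $(j,h)$ with $h>h_T$ that was not discarded, and let $\ell\in V_j(h)$ be a scale that makes it a taker. Fix $k\in\{0,\dots,T\}$. Item $a$ is not sealed at $(h,\ell)$, while $w_{h_k}$ reaches it at $(h_k,s_k)$. Hence
\begin{equation}\label{eq:up}
\ell-s_k<\gamma+4\log(1+d_{h_k}(a,s_k)).
\end{equation}
Next, $w_{h_k}$ does not dominate $j$: otherwise she would hold $(h,\ell)$ by (T1), and this ticket would not be valid. Also $j$ reaches $a$ at $(h,\ell)$, and hence at $(h_k,\ell)$. Since $(j,h)$ was not discarded, $j$ does not contest $a$ at $(h_k,\ell,\ell_k)$. Therefore
\begin{equation}\label{eq:down}
s_k-\ell\le\ell_k-\ell<\gamma+4\log(1+d_{h_k}(a,\ell)).
\end{equation}

Put $e_k=|s_k-\ell|$. For $k\ge1$ we have $s_{k-1}\in Z_{h_k}(a)$, so the distances in~\eqref{eq:up} and~\eqref{eq:down} are both at most $e_k+e_{k-1}$. Thus $e_k\le\gamma+4\log(1+e_k+e_{k-1})$, and Lemma~\ref{lem:tower} gives $|s_T-\ell|\le2\gamma$. By (T2), at most $(4\gamma+1)n$ layers have a scale this close to $s_T$.

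In total, the expected number of takers is at most $(2T+4\gamma+3)n\le Kn$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Lemma~\ref{lem:layers} with $M=16K$, noting that $B=4M$. By Lemma~\ref{lem:rho}, the functions $\rho_{ih}=4\,\E_w[\rho^w_{ih}]$ are menus satisfying (a) and (b).

Let $\ell\in X_i(h)$ and $|U|\ge2^{\ell-1}$, and suppose that $(h,\ell)$ is valid. If $\ell\notin J$, then $f(J,U)\ge B2^\ell$. If $\ell\in J$, then $f(J,U)\ge|U\cap A_i(h,\ell)|\ge|U|/2$ by Lemma~\ref{lem:valid}. The ticket is valid with probability at least $1/4$, so (c) holds. By Lemmas~\ref{lem:rho} and~\ref{lem:load}, $\sum_{i,h}\Delta_i\rho_{ih}(a)\le4\cdot2\cdot Kn\le Mn$, so (d) holds. This proves the first part.

Now average over $R$ independent sequences instead. Conditions (a) and (b) hold for every list. Condition (c) holds if each ticket is valid in at least a quarter of the sequences. Condition (d) holds if, for each profile and item, the average number of takers is at most $2Kn$. The number of takers lies between $0$ and $n^2$. By Hoeffding's inequality and Lemmas~\ref{lem:valid} and~\ref{lem:load}, each of these $n(L+1)+m(m!)^n$ requirements fails with probability at most $\exp(-R/(200n^2))$. So $R=O(n^2(nm\log m+\log\frac1\delta))$ suffices. For each sequence, the flags and the sets $A_i(h,\ell)$ are computable in polynomial time. The minimum in~\eqref{eq:rho} ranges over at most $2^{L+1}\le4n$ sets, and it is needed only for the $m$ top sets of agent $i$.
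\end{proof}

\subsection{An Application to Picking Sequences}

In a picking sequence, players take turns choosing one item each, and a player may have many turns~\cite{bl}. Let $k_p(r)$ be the number of turns of player $p$ among the first $r$. By choosing greedily, she secures at least $k_p(r)$ of her $r$ favorite items. Picking sequences are in general manipulable, but this guarantee can be approximated without inviting manipulation.

\begin{corollary}
For every picking sequence with $n\ge2$ turns and $m\ge n$ items, there is a randomized ordinal mechanism, which may leave items unallocated, with the following properties. It is truthful in expectation for all nonnegative additive utilities. For every $r\le n$, it gives each player $p$ in expectation at least $k_p(r)/O(\log^*n)$ of her $r$ favorite items.
\end{corollary}

\begin{proof}
Replace player $p$ by $k_p(n)$ agents who all carry her report, and assign them uniformly at random to the ranks at which she has a turn. Each of them has $F_i(r)=k_p(r)/k_p(n)$. Run Witness Menus and give $p$ the items of her agents. The guarantee follows by summing $\alpha$-PROP with $s=r$ over these agents.

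The agents of $p$ dominate one another, so they have the same menu $g$ at every profile. This menu therefore depends on none of their reports. The expected number of items that $p$ receives from a true top set $U$ is at most $k_p(n)g(U)$, with equality when she is truthful.
\end{proof}

\section{Conclusion}

With free disposal, the best factor in PROP that strategyproof SEF mechanisms can guarantee for all priorities on $n\ge3$ agents lies between $6/5$ and $O(\log^*n)$. Three questions remain. The first is whether this factor is bounded. Lemma~\ref{lem:tower} is the only source of growth in our analysis. The second is what can be achieved when $m=n$ and every agent must be assigned. Handing out the leftovers need not preserve strategyproofness, because an agent's report affects what the others leave behind. The third is whether similar guarantees hold against a benchmark that improves when preferences are diverse, such as each agent's allocation under UTE.

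\end{document}
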